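# Cascade Size Distributions Without Bottlenecks: A Berry–Esseen Theorem for Arbitrary Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The final size of an independent cascade can have a broad or multi-modal distribution. We show that departures from normality require single links with a large effect. Take any weighted directed network with $N$ nodes and any independent seeding. Suppose that, up to a total probability of $N^{-45}$, resampling one link or seed changes the cascade size by at most $b\ge1$. Then the size is within Kolmogorov distance $O(b\log N/\sigma)$ of a normal law, where $\sigma$ is its standard deviation. Nothing is assumed about degrees, loops, symmetry, or correlation decay, and the logarithm cannot be removed. The same bound holds for the largest component of any undirected random graph with independent edges in which, up to a sufficiently small inverse polynomial probability, exactly one component has more than $b$ nodes. The main tool is a coupling that conditions a node to stay inactive by deleting few live links.

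## 1 Introduction

The Independent Cascade Model (ICM) describes the spread of infections and information on networks (Kempe, Kleinberg, and Tardos 2003). Burkholz and Quackenbush (2021) argue that the mean cascade size is often a poor summary. They compute the whole distribution, exactly on trees and approximately elsewhere. With asymmetric weights, they find several modes even on very large networks.

This raises a structural question. Which feature of a network produces such shapes, and when do mean and variance suffice? Candidates include short loops, asymmetry, communities, and the joint action of many weak links. We prove that these can spoil normality only if some single link can change the outcome by about $\sigma/\log N$ with non-negligible probability.

### 1.1 The Independent Cascade Model

There are $N\ge2$ nodes. Node $i$ is a seed with probability $p_i$. Once active, it has one chance to activate $j$, with success probability $w_{ij}$. All these events are independent.

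We use the live-link representation. Add a root $o$ with links $(o,i)$ of weight $p_i$, so that there are at most $N^2$ links. Each link $e$ is independently *live* with probability $w_e\in[0,1]$ and *dead* otherwise. Let $\omega$ be the set of live links. The cascade size $X(\omega)$ counts the nodes other than $o$ that are reachable from $o$. It has mean $\mu$ and variance $\sigma^2$, which we assume positive. With $\Phi$ the standard normal distribution function, put
$$\Delta(X)=\sup_x\left|\mathbb P(X\le x)-\Phi\left(\frac{x-\mu}{\sigma}\right)\right|.$$

The *gain* of a link is $G_e=X(\omega\cup\{e\})-X(\omega\setminus\{e\})$. We measure bottlenecks by
$$\beta(b)=\sum_e 2w_e(1-w_e)\,\mathbb P(G_e>b).$$
The summand is the probability that resampling $e$ changes $X$ by more than $b$.

### 1.2 Contributions

Our main result, Theorem 1, gives $\Delta(X)=O(b\log N/\sigma)$ for every ICM with $\beta(b)\le N^{-45}$. It also gives a Bernstein-type tail bound with the true variance, up to an additive error $O(1/N)$. Theorem 2 shows that the logarithm is necessary, and that bounding the gains only in typical configurations is not enough.

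Theorem 3 treats the largest component of a random graph with independent edges. It derives Gaussian fluctuations from a quantitative uniqueness assumption and a large enough variance. Corollary 1 shows that on sparse, randomly seeded networks with small $b$, a number of simulations independent of $N$ recovers the whole distribution.

### 1.3 Related Literature

Normal limits are known for many families of networks:

- the giant component of the Erdős–Rényi graph (Stepanov 1970; Pittel and Wormald 2005; Anastos et al. 2025);
- homogeneous epidemics (von Bahr and Martin-Löf 1980);
- percolation and epidemics on configuration models (Barbour and Röllin 2019; Ball 2021);
- percolation functionals on lattices (Penrose 2001) and on a class of amenable Cayley graphs (de Araújo, Machado, and Coletti 2026).

These proofs use exchangeability, branching approximations, or stationarity. Nogawa and Hasegawa (2026) find non-normal limits numerically on scale-free and hierarchical networks, and attribute the former to hubs. We know of no published criterion in terms of single-link effects that covers all directed networks.

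General normal approximation bounds for functions of independent variables (Chatterjee 2008; Lachièze-Rey and Peccati 2017) also require control of how the effects of different variables interact. For cascades, we show that first-order information is enough.

Several ideas are borrowed. Coupling a conditioned and an unconditioned configuration along an exploration follows Russo (1982) and Vanneuville (2023), who use it for stochastic domination. Comparing two explorations that meet only in dead links is inspired by Aizenman, Kesten, and Newman (1987). The last step of the normal approximation is Stein's method with the zero-bias transform (Goldstein and Reinert 1997; Chen, Goldstein, and Shao 2011).

## 2 Motivation: Why bottlenecks?

Some assumption is needed, because every law on $\{0,\dots,N\}$ is a cascade size distribution. To realize the law of $Y$, take a directed path from $o$ whose $k$-th link has weight $\mathbb P(Y\ge k\mid Y\ge k-1)$. Each link then controls everything behind it.

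It is less clear that excluding such links helps. If $H$ counts heads in $n$ fair tosses, then $\max(0,H-n/2)$ is increasing and changes by at most one per toss. Its standard deviation has order $\sqrt n$, yet it is far from normal. A proof must therefore use a property specific to reachability.

## 3 Approach and results

We explain and state the results here. Complete proofs are in the supplementary material below.

### 3.1 Conditioning by deleting few links

A *search* queries links one at a time, each at most once, choosing the next link or stopping according to the previous answers. The *forward search* queries all links leaving nodes already found to be reachable from $o$. The *backward search from $u$* queries all links entering nodes already found to reach $u$. It finds the set $B_u$ of all nodes that reach $u$. Ties are broken by a fixed order.

**Intuition.** Conditioning on $u$ being inactive can alter many links into $B_u$. Only those that start at an active node affect the cascade. These are queried by both searches, and they are all dead. Comparing likelihood ratios along the two searches shows that only logarithmically many of them need to be altered.

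**Lemma 1 (Conditioning).** *Let $\mathcal S$ be a search on any finite set of independent links, and let $E$ be an event of positive probability determined by its answers. There is a coupling of $\omega\sim\mathbb P$ and $\omega^*\sim\mathbb P(\cdot\mid E)$, agreeing on all links that $\mathcal S$ does not query on $\omega^*$, with the following property.*

*Take any second search $\mathcal S'$, any set $\mathcal B$ of configurations, and any $t>1$. Let $D$ be the set of links that both searches query on $\omega^*$, and let $Z=\omega\cap D$. Call $Z$ bad if $|Z|>9\log_2t$, or if some $\omega'$ with $\omega\setminus Z\subseteq\omega'\subseteq\omega$ lies in $\mathcal B$. Then*
$$\mathbb P(E)\;\mathbb P(\omega^*\cap D=\emptyset,\ Z\text{ is bad})\le 4/t+t^8\,\mathbb P(\mathcal B).$$

When $\omega^*\cap D=\emptyset$, the search $\mathcal S'$ receives the same answers on $\omega\setminus Z$ as on $\omega^*$.

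### 3.2 Normal approximation

**Intuition.** Run the forward search and track the conditional mean and variance of $X$. The gain of the next link $(x,y)$ counts the inactive nodes $u$ with $y\in B_u$. Lemma 1 applies to each of these events. It shows that a query moves the conditional variance by at most $O(b\log N)$ times as much as it moves the conditional mean, up to small errors. This forces the accumulated variance to concentrate.

**Theorem 1 (Normal approximation).** *Consider any ICM. Suppose that $\beta(b)\le\eta$, where $b\ge1$ and $0<\eta\le1/2$, and set $K=b\log_2(1/\eta)$. Then*
$$\Delta(X)\le\frac{8K}{\sigma}+N^4\eta^{1/9},\tag{1}$$
*and for all $x\ge0$,*
$$\mathbb P(|X-\mu|\ge x)\le3\exp\left(-\frac1{16}\min\left\{\frac{x^2}{\sigma^2},\frac xK\right\}\right)+30N^4\eta^{1/9}.\tag{2}$$
*In particular, $\beta(b)\le N^{-45}$ implies $\Delta(X)\le361\,b\log_2N/\sigma$.*

By Harris' inequality, $\sigma^2\ge\sum_i\pi_i(1-\pi_i)$, where $\pi_i$ is the activation probability of $i$. If a positive fraction of the $\pi_i$ stays away from $0$ and $1$, then $b=o(\sqrt N/\log N)$ therefore suffices for a normal limit.

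The theorem also describes networks with a few bottlenecks. Suppose that the sum defining $\beta(b)$ is at most $N^{-46}$ after omitting $k$ links. Conditioning on these links gives a mixture of at most $2^k$ ICMs. By Markov's inequality, components of total weight at least $1-1/N$ satisfy the last bound of Theorem 1, each with its own mean and variance.

### 3.3 Limits of the approximation

Many small effects can multiply instead of add, and the size then becomes lognormal. This gives two lower bounds.

**Theorem 2 (Sharpness).**

*(a) There are a constant $c>0$ and a sequence of ICMs and numbers $b\ge1$ with $N\to\infty$, $\beta(b)\le N^{-45}$, $b\log N/\sigma\to0$, and $\Delta(X)\ge c\,b\log N/\sigma$.*

*(b) There is a sequence of ICMs in which $\max_eG_e/\sigma\to0$ in probability, while $\Delta(X)$ stays bounded away from zero.*

### 3.4 The largest component

With symmetric weights, the cascade from one seed is distributed as its component in an undirected random graph. The largest component, which represents a major outbreak, has no fixed seed. A second use of Lemma 1 shows that supplying one barely changes its law.

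**Theorem 3 (Largest component).** *There are absolute constants $c,C$ with the following property. Take an undirected random graph on $N\ge2$ nodes with independent edges of arbitrary probabilities, and let $b\ge1$. Suppose that, with probability at least $1-N^{-c}$, exactly one component has more than $b$ nodes. If the size $L$ of the largest component has standard deviation $\sigma_L>0$, then*
$$\Delta(L)\le C\,b\log N/\sigma_L.$$

### 3.5 Sampling complexity

Estimating an arbitrary law on $\{0,\dots,N\}$ in total variation takes order $N$ samples. Without bottlenecks, two parameters can be enough.

**Corollary 1.** *Fix $p,\kappa>0$. Suppose that $p\le p_i\le1-p$ for all $i$, that $-\sum_{i,j}\ln(1-w_{ij})\le\kappa N$, and that $\beta(b)\le N^{-45}$ with $b\ge1$. From $S$ simulations one can compute a distribution that, with probability at least $0.9$, is within total variation distance*
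$$O_{p,\kappa}\left(S^{-1/2}+(b\log N/\sqrt N)^{2/5}\right)$$
*of the law of $X$.*

## 4 Discussion

On every network, a cascade size distribution that is far from normal must have $\beta(b)>N^{-45}$ for all $b\ge1$ up to order $\sigma/\log N$. Loops, asymmetry, and strong dependence cannot produce it otherwise. The converse fails, since the path of Section 2 can imitate a normal law.

We have not optimized constants or exponents, so the bounds are asymptotic guarantees. They do not evaluate $\mu$, $\sigma$, or $b$, and model-specific arguments can be sharper. Theorem 2 leaves open whether $\beta(b)\le N^{-45}$ and $b=o(\sigma)$ already imply a normal limit, at a slower rate.

## Supplementary material

### A Proof of Lemma 1

**The coupling.** Let $e_s$ be the $s$-th link queried by $\mathcal S$, and let $w_s$ be its weight. Let $w_s^*$ be the probability that it is live, given $E$ and the previous answers. If those answers are incompatible with $E$, set $w_s^*=w_s$.

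Run $\mathcal S$ on $\omega^*$, drawing a fresh uniform $U_s\in[0,1]$ at each step. Put $e_s\in\omega^*$ if $U_s<w_s^*$, and $e_s\in\omega$ if $U_s<w_s$. Give every unqueried link a common independent state. Each link of $\omega$ is decided by a fresh coin of the right bias, so $\omega\sim\mathbb P$. Since the answers determine $E$, we have $\omega^*\sim\mathbb P(\cdot\mid E)$.

Let $F$ be the set of configurations in which all doubly queried links are dead. Let $\mathcal G$ be generated by $\omega^*$ and $\omega\setminus D$. Given $\mathcal G$, and if $\omega^*\in F$, the links $e_s\in D$ belong to $Z$ independently with probabilities
$$r_s=\frac{(w_s-w_s^*)_+}{1-w_s^*}<1.$$
Set $R=\prod_{e_s\in D}(1-r_s)^{-1}$. This is a function of the searched configuration.

**Bounding $R$.** We claim that
$$\mathbb P(E\cap F\cap\{R>t^8\})\le3/t.\tag{3}$$
To prove this, run both searches on a configuration with law $\mathbb P$. Write $\mathbb E_s$ for expectation given the first $s-1$ answers of $\mathcal S$. Put
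$$\Lambda_s=\begin{cases}w_s^*/w_s&\text{if }e_s\text{ is live},\\(1-w_s^*)/(1-w_s)&\text{if }e_s\text{ is dead}.\end{cases}$$
Then $\mathbb E_s\Lambda_s=1$, and $\prod_s\Lambda_s=1/\mathbb P(E)\ge1$ on $E$. Define
$$h_s=1-\mathbb E_s\sqrt{\Lambda_s}=\tfrac12\mathbb E_s(\sqrt{\Lambda_s}-1)^2.$$
Let $\Gamma_s=(1+\Lambda_s)/2$ if $w_s^*<w_s$, and $\Gamma_s=1$ otherwise. We have $\mathbb E_s\Gamma_s=1$ and $(\Gamma_s-1)^2/\Gamma_s\le(\sqrt{\Lambda_s}-1)^2$. Hence
$$\mathbb E_s\Gamma_s^{-1}=1+\mathbb E_s\frac{(\Gamma_s-1)^2}{\Gamma_s}\le e^{2h_s}.\tag{4}$$

Consider
$$Y_1=\prod_s\sqrt{\Lambda_s}\,e^{h_s},\qquad Y_2=\prod_s\Gamma_s,\qquad Y_3=\prod_{s:\,e_s\notin D}\frac{e^{-2h_s}}{\Gamma_s}.$$
The factors of $Y_1$ and $Y_2$ have conditional mean at most one, so $\mathbb EY_1,\mathbb EY_2\le1$. For $Y_3$, first condition on all answers of $\mathcal S'$. The links it has not queried remain independent with their original weights. The factors of $Y_3$ correspond exactly to the steps at which $\mathcal S$ queries such a link. Thus (4) still applies to them, and $\mathbb EY_3\le1$.

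On $E\cap F$, every $e_s\in D$ is dead. So $(1-r_s)^{-1}$ equals $\Lambda_s$ if $w_s^*<w_s$, and equals $1$ otherwise. In both cases it is at most $\Gamma_s^2$. Also $Y_1\ge e^{\sum_sh_s}$ on $E$. Therefore
$$\sqrt R\le\prod_{e_s\in D}\Gamma_s\le Y_2Y_3\,e^{2\sum_sh_s}\le Y_1^2Y_2Y_3.$$
If $R>t^8$, some $Y_i$ exceeds $t$. Markov's inequality gives (3).

**The intermediate configurations.** Return to the coupling, on the $\mathcal G$-measurable event $\{\omega^*\in F,\ R\le t^8\}$. For $Z'\subseteq D$,
$$\mathbb P(Z'\subseteq Z\mid\mathcal G)=\prod_{e_s\in Z'}r_s\le t^8\,\mathbb P(Z=Z'\mid\mathcal G).$$
Consequently, every function $g\ge0$ satisfies
$$\mathbb E\Big[\sum_{Z'\subseteq Z}g\big((\omega\setminus D)\cup Z'\big)\,\Big|\,\mathcal G\Big]\le t^8\,\mathbb E[g(\omega)\mid\mathcal G].$$
For $g=1$ the sum is $2^{|Z|}$, so $|Z|>9\log_2t$ contributes probability at most $1/t$. For $g=1_{\mathcal B}$, we see that an intermediate configuration in $\mathcal B$ contributes at most $t^8\mathbb P(\mathcal B)$. By (3), the event $\{\omega^*\in F,\ R>t^8\}$ has probability at most $3/(t\,\mathbb P(E))$. Add the three bounds and multiply by $\mathbb P(E)\le1$. ∎

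### B Proof of Theorem 1

Set $t=\eta^{-1/9}$, so that $K=9b\log_2t\ge b$. Both bounds are trivial if $K>N$, so assume $K\le N$.

**Step 1: the effect of conditioning.** In any ICM, let $E$ be an event of positive probability, determined by the backward search from $u$, on which $u$ is inactive. Apply Lemma 1 with $\mathcal S'$ the forward search. A doubly queried link leads from $o$ or an active node into $B_u$, so it is dead on $E$. Thus $X(\omega^*)=X(\omega\setminus Z)$.

Call a link's state *unlikely* if it is live and $w_e\le1/2$, or dead and $w_e>1/2$. Let $\mathcal B$ be the event that some link in its unlikely state has $G_e>b$. The gain $G_e$ does not depend on the state of $e$, and $\min(w,1-w)\le2w(1-w)$. So $\mathbb P(\mathcal B)\le\beta(b)$.

Add the links of $Z$ to $\omega\setminus Z$ one at a time. If an addition gains more than $b$, then the configuration before or after it lies in $\mathcal B$. Hence
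$$X(\omega^*)\le X(\omega),\qquad \mathbb P(E)\,\mathbb P\big(X(\omega)-X(\omega^*)>K\big)\le4/t+t^8\beta(b).\tag{5}$$

**Step 2: two martingales.** Run the forward search. From now on, $e_s$ is its $s$-th link and $w_s$ is that link's weight. A subscript $s$ on $\mathbb P$, $\mathbb E$, Var, or Cov means conditioning on the first $s-1$ answers. Sums run over $s\le N^2$, with zero terms after the search ends. Define
$$\xi_s=1_{\{e_s\in\omega\}}-w_s,\quad c_s=w_s(1-w_s),\quad X_s=X(\omega\setminus\{e_s\}),\quad G_s=G_{e_s},$$
$$J_s=\mathbb E_sG_s,\qquad I_s=2\operatorname{Cov}_s(X_s,G_s)+\operatorname{Var}_sG_s,\qquad T=\sum_sc_sJ_s^2.$$
Query $s$ changes the conditional mean of $X$ by $\xi_sJ_s$. By the law of total variance, it changes the conditional variance by $\xi_sI_s-c_sJ_s^2$. The search determines $X$, so
$$X-\mu=\sum_s\xi_sJ_s,\qquad T-\sigma^2=\sum_s\xi_sI_s,\qquad\mathbb ET=\sigma^2.\tag{6}$$

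**Step 3: biasing by the gain.** Under $\mathbb P_s$, the configuration $\omega\setminus\{e_s\}$ is that of an ICM in which the queried links have weights $0$ or $1$ and $e_s$ has weight $0$. Let $\beta_s$ be its value of $\beta(b)$, and let $\gamma_s=\mathbb P_s(G_s>b)$. Both $c_s\beta_s$ and $c_s\gamma_s$ are at most $\sum_e2w_e(1-w_e)\mathbb P_s(G_e>b)$, whose mean is at most $\eta=t^{-9}$. Since $c_s\le1/4$, the quantities $\rho_s=N(4/t+t^8\beta_s+\gamma_s)$ satisfy
$$\mathbb E\sum_sc_s\rho_s\le3N^3/t.\tag{7}$$

Write $e_s=(x,y)$. Since $x$ has already been reached,
$$G_s=\sum_u1_{E_u}(\omega\setminus\{e_s\}),\qquad E_u=\{y\in B_u,\ o\notin B_u\}.$$
If $J_s>0$, let $(X_s^*,G_s^*)$ have the law of $(X_s,G_s)$ under $\mathbb P_s$ reweighted by $G_s/J_s$. This is the mixture of the laws conditioned on $E_u$, with weights $\mathbb P_s(\omega\setminus\{e_s\}\in E_u)/J_s$. Apply (5) to each component, and note that $J_s\mathbb P_s(G_s^*>b)\le N\gamma_s$. We obtain a coupling with
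$$X_s^*\le X_s,\qquad J_s\,\mathbb P_s(X_s-X_s^*>K\text{ or }G_s^*>b)\le\rho_s.\tag{8}$$
It follows that
$$0\le-\operatorname{Cov}_s(X_s,G_s)=J_s\,\mathbb E_s(X_s-X_s^*)\le KJ_s+N\rho_s.$$
Moreover $0\le\operatorname{Var}_sG_s\le bJ_s+N^2\gamma_s$. The two terms of $I_s$ have opposite signs, so
$$|I_s|\le2KJ_s+2N\rho_s,\qquad J_s\le b+\rho_s.$$
These bounds also hold when $J_s=0$.

**Step 4: truncation.** Let $\hat J_s=\min(J_s,b)$, and let $\hat I_s$ be the point of $[-2K\hat J_s,2K\hat J_s]$ nearest to $I_s$. Then $|J_s-\hat J_s|\le\rho_s$ and $|I_s-\hat I_s|\le4N\rho_s$. Put $\hat M=\sum_s\xi_s\hat J_s$ and $\hat V=\sum_s\xi_s\hat I_s$. From $\mathbb E_s|\xi_s|=2c_s$, (6), and (7),
$$\mathbb E|X-\mu-\hat M|\le6N^3/t,\qquad\mathbb E|T-\sigma^2-\hat V|\le24N^4/t.\tag{9}$$
Martingale increments are orthogonal, so $\mathbb E\hat V^2\le4K^2\sigma^2$. Hence
$$\mathbb E|T-\sigma^2|\le2K\sigma+24N^4/t.\tag{10}$$

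**Step 5: the tail bound.** Let $|\theta|\le1/(8K)$ and $d_s=\theta\hat J_s+4\theta^2\hat I_s$. Then $|d_s|\le2|\theta|\hat J_s\le1/4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E_se^{\xi_sd_s}\le\exp(4\theta^2c_sJ_s^2)$. Therefore
$$\mathbb E\exp\big(\theta\hat M+4\theta^2(\hat V-T)\big)\le1.$$
The two errors in (9) sum to at most one, except with probability $30N^4/t$. When they do, the exponent is at least $\theta(X-\mu)-4\theta^2\sigma^2-1/8$. Apply Markov's inequality with $\theta=\pm\frac18\min(x/\sigma^2,1/K)$. Since $2e^{1/8}<3$, this proves (2).

**Step 6: a zero-bias coupling.** Choose a step $s$ together with a history before it, with probability $\mathbb P(\text{history})\,c_sJ_s^2/\sigma^2$. By (6) these probabilities sum to one. Draw the coupling (8), an independent state for $e_s$, and an independent uniform $U\in[0,1]$. Set
$$X^\circ=X_s+1_{\{e_s\text{ live}\}}G_s,\qquad\tilde X=X_s^*+UG_s^*.$$
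For Lipschitz $f$, (6) gives
$$\mathbb E[(X-\mu)f(X)]=\mathbb E\sum_sc_sJ_s\,\mathbb E_s[f(X_s+G_s)-f(X_s)]=\sigma^2\,\mathbb Ef'(\tilde X).\tag{11}$$

The law of $X^\circ$ is that of $X$ reweighted by $T/\sigma^2$. By (10), the total variation distance between the two is at most $K/\sigma+12N^4/(t\sigma^2)$.

Next, $|X^\circ-\tilde X|\le2K$ unless $G_s>b$ or the event in (8) occurs. Given the history, these exceptions have probability at most $2\rho_s/J_s$. By (7) and $J_s\le N$, their overall probability is at most $6N^4/(t\sigma^2)$.

Combining the two couplings, $W=(X-\mu)/\sigma$ and $\tilde W=(\tilde X-\mu)/\sigma$ satisfy
$$\mathbb P(|W-\tilde W|>\delta)\le\varepsilon,\qquad\delta=\frac{2K}\sigma,\quad\varepsilon=\frac K\sigma+\frac{18N^4}{t\sigma^2}.$$

**Step 7: Stein's equation.** For each $z$, the equation $f'(x)-xf(x)=1_{\{x\le z\}}-\Phi(z)$ has an absolutely continuous solution with $|f|\le1$, $|f'|\le1$, and $|xf(x)|\le1$ (Chen, Goldstein, and Shao 2011, Lemmas 2.2 and 2.3). By (11),
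$$|\mathbb P(\tilde W\le z)-\Phi(z)|=|\mathbb E[Wf(W)-\tilde Wf(\tilde W)]|\le\delta\,\mathbb E(1+|W|)+2\varepsilon\le2\delta+2\varepsilon.$$
Passing from $\tilde W$ to $W$ costs at most $\varepsilon+\delta/\sqrt{2\pi}$. Thus
$$\Delta(X)\le2.4\,\delta+3\varepsilon\le\frac{8K}\sigma+\frac{54N^4}{t\sigma^2}.$$
If $\sigma\le8K$, then (1) is trivial. Otherwise $\sigma^2>64$, and (1) follows. The last claim of the theorem uses $1/N\le1/\sigma$. ∎

### C Proof of Theorem 2

Let $a=n^{-1/6}$ for (a) and $a=1$ for (b), with $n$ large. Take $n$ sources with seed probability $1/2$, and $m=\lceil e^{2a\sqrt n}\rceil$ targets with seed probability $0$. Link every source to every target with weight $1-e^{-\lambda}$, where $\lambda=2a/\sqrt n$. Then $\ln N\sim2a\sqrt n$, and $Q=me^{-a\sqrt n}$ grows faster than any power of $n$.

**The distribution.** Write the number of active sources as $(n+\zeta\sqrt n)/2$. Given $\zeta$, the number of inactive targets is binomial with mean $Qe^{-a\zeta}$. Since $\mathbb Ee^{-a\zeta}\le2$, Chebyshev's inequality gives
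$$X=m-Qe^{-a\zeta}+O(Q^{2/3})$$
except with probability $O(Q^{-1/3})$. Put $x_j=m-Qe^{-aj}$ for $j=-1,0,1$. The classical Berry–Esseen theorem for $\zeta$ yields $\mathbb P(X\le x_j)=\Phi(j)+O(n^{-1/2})$. In particular $\sigma=\Omega(aQ)$.

If $\Delta(X)$ is below a small constant, then $(x_j-\mu)/\sigma=j+O(\Delta(X)+n^{-1/2})$. But $(x_0-x_{-1})/(x_1-x_0)=e^a$. As $n^{-1/2}=o(a)$, we conclude that $\Delta(X)=\Omega(a)$.

**The gains.** A link into a target has gain at most one. Given the seeds, the gain of a source's seed link is one plus a binomial variable of mean at most $\lambda e^\lambda Qe^{-a\zeta}$.

For (b), $\zeta$ is bounded in probability. Chernoff's bound and a union bound over the sources show that $\max_eG_e/(\lambda Q)$ is bounded in probability. Since $\lambda Q/\sigma\to0$, this proves (b).

For (a), Hoeffding's inequality gives $\zeta\ge-10\sqrt{\ln N}$ except with probability $N^{-50}$. On this event $e^{-a\zeta}=O(1)$, because $a^2\ln N\to2$. Since $\lambda Q\ge N^{1/3}$, Chernoff's bound gives $\beta(b)\le N^{-45}$ for some $b=O(\lambda Q)$. Finally, $b\log N/\sigma=O(\lambda\sqrt n)=O(a)$. ∎

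### D Proof of Theorem 3

We take $c=1026$. Let $\mathcal C_v$ be the component of $v$. The *search from $v$* queries all edges that touch a node already found in $\mathcal C_v$. Call a component *large* if it has more than $b$ nodes. Let $\mathcal B$ be the event that the number of large components is not one. If two configurations outside $\mathcal B$ differ in one edge, their values of $L$ differ by at most $b$.

All implied constants below are absolute. Call two laws on $[0,N]$ *close* if they can be coupled within $O(b\log N)$, except with probability $O(N^{-2})$. Call a law with standard deviation $\tau$ *nearly normal* if $\tau=0$ or $\Delta=O(b\log N/\tau)$.

Close laws have a coupling at $L^2$ distance $O(b\log N)$, so their means and standard deviations differ by $O(b\log N)$. Changing the mean and standard deviation of a normal law by at most $d\le\tau/2$ changes its distribution function by $O(d/\tau)$. Near normality is automatic when $\tau=O(b\log N)$. Hence it passes to close laws. It also passes to mixtures whose components have means and standard deviations within one of each other.

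**Claim 1.** *In any model with $\mathbb P(\mathcal B)\le N^{-513}$, let $E\subseteq\{|\mathcal C_v|\le b\}$ be determined by the search from $v$, with $\mathbb P(E)\ge N^{-54}$. Then the laws of $L$ under $\mathbb P$ and $\mathbb P(\cdot\mid E)$ are close.*

Use Lemma 1 with $t=N^{57}$, taking for $\mathcal S'$ the search from each node $z$ in turn. The coupling does not depend on $z$. The probability that $\omega^*\in\mathcal B$, or that the event bounded in Lemma 1 occurs for some $z$, is at most
$$N^{54}\left[N^{-513}+N\left(4/t+t^8N^{-513}\right)\right]\le6N^{-2}.$$
Otherwise choose $z$ in the large component of $\omega^*$. Doubly queried edges join the distinct components of $v$ and $z$, so they are absent from $\omega^*$. Hence $Z$ is not bad. The configuration $\omega\setminus Z$ lies outside $\mathcal B$ and has the same component of $z$ as $\omega^*$, so it has the same $L$. Adding back $Z$ changes $L$ by at most $9b\log_2t$.

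**Claim 2.** *In any model with $\mathbb P(\mathcal B)+\mathbb P(|\mathcal C_v|\le b)\le N^{-48}$, the law of $L$ is nearly normal.*

Consider the ICM whose only seed is $v$ and whose weights, in both directions, are the edge probabilities. Explore from $v$, and then from $y$ if it has not been reached, querying only links into unreached nodes. Each pair is queried in at most one direction, so the exploration has the same law as in the undirected graph.

Thus $X$ has the law of $|\mathcal C_v|$, and the number of inactive nodes reachable from $y$ has the law of $|\mathcal C_y\setminus\mathcal C_v|$. For a link $e$ into $y$ this gives
$$(1-w_e)\,\mathbb P(G_e>b)\le\mathbb P(|\mathcal C_y\setminus\mathcal C_v|>b)\le N^{-48}.$$
So $\beta(b)\le N^{-45}$, and Theorem 1 applies to $|\mathcal C_v|$. This equals $L$ except with probability $N^{-48}$.

**Conclusion.** The expected number of nodes in large components is at least one. So some $v$ has $\mathbb P(|\mathcal C_v|>b)\ge1/N$. Run the search from $v$, and let $q_s$ be the conditional probability of $|\mathcal C_v|\le b$ after $s$ answers. If $q_0<N^{-49}$, Claim 2 finishes the proof.

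Otherwise $q_s$ falls below $N^{-49}$ with probability at least $1/N$. Let $H$ and $H^+$ be the histories just before and just after it first does so. Since $q_s$ is a martingale, $H$ determines $H^+$.

Discard the pairs for which $\mathbb P(\mathcal B\mid H)$ or $\mathbb P(\mathcal B\mid H^+)$ exceeds $N^{-513}$. By Doob's maximal inequality, the discarded $H^+$ have total probability at most $N^{-513}$. Classify the rest by their length and by the integer parts of the mean and standard deviation of $L$ given $H^+$. There are at most $N^4/2$ classes, so one class $\mathcal H$ has $\sum_{H\in\mathcal H}\mathbb P(H^+)\ge N^{-5}$.

The histories $H\in\mathcal H$ have equal length and are therefore disjoint events. So
$$E=\bigcup_{H\in\mathcal H}\big(H\cap\{|\mathcal C_v|\le b\}\big)$$
has probability at least $N^{-54}$. By Claim 1, the law of $L$ is close to its law given $E$. The latter is a mixture of its laws given $H\cap\{|\mathcal C_v|\le b\}$.

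By Claim 1 in the model $\mathbb P(\cdot\mid H)$, each of these is close to the law given $H$. That law is close to the law given $H^+$, since the two models differ in one edge. The laws given $H^+$ are nearly normal by Claim 2, and their means and standard deviations are within one of each other. So the law of $L$ is close to a nearly normal mixture. ∎

### E Proof of Corollary 1

Constants may depend on $p$ and $\kappa$. Let $n_0$ count the nodes with no live link to or from another non-root node. Jensen's inequality gives $\mathbb En_0\ge Ne^{-2\kappa}$, and the Efron–Stein inequality gives $\operatorname{Var}n_0\le4\kappa N$. So $n_0=\Omega(N)$ except with probability $O(1/N)$.

Condition on everything but the seed links of these nodes. Then $X$ is a constant plus $n_0$ independent Bernoulli variables with parameters in $[p,1-p]$. Such a sum has a unimodal mass function with maximum $O(n_0^{-1/2})$. Hence $\sigma^2=\Omega(N)$ and
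$$\sum_k|\mathbb P(X=k+1)-\mathbb P(X=k)|=O(N^{-1/2}).$$
The same bound holds for a normal variable with mean $\mu$ and variance $\sigma^2$, rounded to the nearest integer.

We may assume $\epsilon=b\log N/\sqrt N\le1$. Split the integers into blocks of length $\ell=\lceil\epsilon^{2/5}\sqrt N\rceil$. Averaging either mass function within blocks costs $O(\epsilon^{2/5})$ in total variation. There are $O(\epsilon^{-1/5}\sigma/\ell)$ blocks within $\epsilon^{-1/5}\sigma$ of $\mu$. By Theorem 1, the two laws differ by $O(\epsilon\sqrt N/\sigma)$ on each. The other blocks have mass $O(\epsilon^{2/5})$ by Chebyshev's inequality. So the two laws are at total variation distance $O(\epsilon^{2/5})$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $S$ simulations has uniform error $O(S^{-1/2})$ with probability at least $0.9$. We may assume that $S^{-1/2}+\epsilon$ is small. The empirical quantiles at levels $\Phi(0)$ and $\Phi(1)$ then give $\mu$ and $\sigma$ up to $O(S^{-1/2}+\epsilon)\,\sigma$. Using these estimates changes the rounded normal law by $O(S^{-1/2}+\epsilon)$ in total variation. ∎
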